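# A Short Proof of the Facet Theorem for Clique Projection and Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corrêa, Delle Donne, Koch, and Marenco gave sufficient conditions under which a clique inequality, lifted back through a sequence of clique projections, defines a facet. We prove their theorem by listing the required affinely independent stable sets. The list comes from one observation: two vertices that remain nonadjacent after the projections can be added together to a color class of the projected cliques. The proof is self-contained and needs no affine isomorphism, auxiliary graph, or hyperpath argument. It also shows that the most technical hypothesis of the theorem can be deleted.

## 1. Introduction

Let $G=(V,E)$ be a finite simple graph on $n$ vertices. A set of vertices is *stable* if it contains no edge, and the *stable set polytope* $STAB(G)$ is the convex hull of the characteristic vectors of these sets. One way to generate cuts for this polytope is to add edges to $G$, choose a clique of the denser graph, and lift its inequality back to $G$. We are interested in when the result defines a facet.

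The operation that adds the edges goes back to the clique projection of Lovász and Plummer [2]. Mannino and Sassano [3] studied the case in which the clique is an edge. Rossi and Smriglio [6] based a separation procedure on that case, and Rebennack et al. [5] examined the facets it produces. Xavier and Campêlo [7] generated facets by lifting from a face on which several clique inequalities are tight. Corrêa, Delle Donne, Koch, and Marenco [1] combined this lifting with successive clique projections. Their main theorem [1, Theorem 1] gives four conditions that together make the lifted inequalities facet defining.

The only earlier proof of that theorem known to us is in the appendix of [1], and is presented there as an adaptation of [7]. It computes the dimensions of a chain of faces, and shows by induction along hyperpaths that certain variables agree on them. With the help of a hypothesis on the added edges, it then builds an affine isomorphism from the last face to the stable set polytope of a smaller graph. Finally, it carries a clique facet across the isomorphism and applies a facet lifting lemma.

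In this article we replace the structural part of that argument with one short induction (Lemma 3). The lemma allows Padberg's proof that maximal cliques define facets [4], which pairs each vertex outside the clique with a nonneighbor inside it, to be run directly in $G$. Two further ingredients are borrowed. Sets formed by a color class and one more vertex already appear in the dimension computation that [1] adapts from [7]. Taking an optimal solution of each lifting problem as a new tight point is the standard argument of sequential lifting [4, 7].

Sections 2 and 3 recall the projection and lifting operations and reprove the two elementary facts from [1] that make the procedure valid. Section 4 contains the theorem, its proof, and a comparison with the original hypotheses. Section 5 concludes.

## 2. Clique Projections and the Associated Faces

We identify each subset of $V$ with its characteristic vector and write $x_W=\sum_{v\in W}x_v$. The neighborhood $N_H(v)$ of a vertex $v$ in a graph $H$ does not contain $v$.

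**Definition 1** (Clique projection [2], in the form used in [1]). For a clique $W$ of a graph $H$, the graph $H\mid W$ arises from $H$ by joining every two distinct nonadjacent vertices $u,v$ with $W\subseteq N_H(u)\cup N_H(v)$.

Throughout, we fix $r\ge1$, distinct sets $W_1,\dots,W_r\subseteq V$, and graphs $G_0=G,G_1,\dots,G_r$ such that $W_t$ is a clique of $G_{t-1}$ and $G_t=G_{t-1}\mid W_t$. We also fix a clique $K=W_{r+1}$ of $G_r$. For $0\le t\le r$, put
$$
F_t=\{x\in STAB(G)\mid x_{W_1}=\dots=x_{W_t}=1\},
$$
and let $\mathcal S_t$ be the family of stable sets of $G$ that meet each of $W_1,\dots,W_t$. In particular, $F_0=STAB(G)$.

**Lemma 1** ([1]). *For $0\le t\le r$, every member of $\mathcal S_t$ is stable in $G_t$, and hence has at most one vertex in each of $W_1,\dots,W_{t+1}$. Moreover, $F_t=\operatorname{conv}\mathcal S_t$.*

*Proof.* We use induction, the case $t=0$ being clear. A set $S\in\mathcal S_t$ is stable in $G_{t-1}$ and contains some $a\in W_t$. No vertex of $S$ is adjacent to $a$ in $G_{t-1}$, so projecting $W_t$ adds no edge inside $S$. Since $x_{W_t}\le1$ on $\mathcal S_{t-1}$, the set $F_t$ is the face of $F_{t-1}=\operatorname{conv}\mathcal S_{t-1}$ spanned by the members that meet $W_t$. ∎

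## 3. The Lifting Procedure

The *strengthened procedure* of [1] starts from $f_r(x)=x_K$ and computes, for $\ell=r,\dots,1$,
$$
\lambda_\ell=\max\{f_\ell(S)-1\mid S\in\mathcal S_{\ell-1}\setminus\mathcal S_\ell\},
\qquad
f_{\ell-1}(x)=f_\ell(x)+\lambda_\ell\,(x_{W_\ell}-1),
\tag{1}
$$
where $\max\emptyset=0$. By construction,
$$
f_t=f_\ell\ \text{ on } F_\ell\qquad\text{whenever } 0\le t\le\ell\le r.
\tag{2}
$$

**Lemma 2** ([1, 7]). *For $0\le t\le r$, the inequality $f_t(x)\le1$ is valid for $F_t$. If $\ell>t$, every set attaining the maximum that defines $\lambda_\ell$ satisfies it with equality.*

*Proof.* By Lemma 1, validity need only be checked on $\mathcal S_t$, and it holds for $t=r$. On $\mathcal S_\ell$ we have $f_{\ell-1}=f_\ell$. On $\mathcal S_{\ell-1}\setminus\mathcal S_\ell$ we have $f_{\ell-1}=f_\ell-\lambda_\ell\le1$, with equality at the maximizers. Downward induction gives the first claim, and (2) gives the second. ∎

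## 4. Sufficient Conditions for Facets

Write $V_t=W_1\cup\dots\cup W_t$ for $1\le t\le r$, and let $U=V\setminus V_r$. The following statement contains [1, Theorem 1], as we verify in Section 4.2.

**Theorem 1.** *Suppose that, for some $k\ge1$:*

- **(I)** *$V_r$ is partitioned into stable sets $C_1,\dots,C_k$ of $G$, and each of $W_1,\dots,W_r$ has exactly one vertex in every $C_i$;*
- **(II)** *$|W_t\setminus V_{t-1}|=1$ for $2\le t\le r$;*
- **(III)** *$K$ is a maximal clique of $G_r$, $K\cap C_k=\emptyset$, and no edge of $G$ joins $C_k$ to $K\cap U$.*

*Then $f_t(x)\le1$ defines a facet of $F_t$ for every $t\in\{0,\dots,r\}$.*

### 4.1. Proof of Theorem 1

We say that the vertices of $C_i$ have *color* $i$, and we put $C_i^t=C_i\cap V_t$. By (I), every stable set of $G$ containing $C_i^t$ belongs to $\mathcal S_t$.

**Lemma 3.** *Assume (I) and (II), and let $1\le t\le r$. If two distinct vertices $u,v$ are nonadjacent in $G_t$, then $C_i^t\cup\{u,v\}$ is stable in $G$ for some color $i$.*

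*Proof.* We use induction on $t$. The projection of $W_t$ did not join $u$ and $v$, so some $a\in W_t$ is adjacent to neither of them in $G_{t-1}$. Let $i$ be the color of $a$. As $uv\notin E$, it suffices by symmetry to show that $C_i^t\cup\{u\}$ is stable in $G$. This is clear if $u=a$. It is also clear if $t=1$, because $C_i^1=\{a\}$.

Otherwise, the induction hypothesis for the pair $a,u$ gives a color $j$ such that
$$
S=C_j^{t-1}\cup\{a,u\}
$$
is stable in $G$, and hence in $G_{t-1}$ by Lemma 1. Let $W_s$ be the first of $W_1,\dots,W_t$ that contains $a$. By (II), $W_s\setminus\{a\}\subseteq V_{t-1}$. If $j\ne i$, the vertex of color $j$ in $W_s$ would thus belong to $S$ and be adjacent to $a$ in $G_{t-1}$. Therefore $j=i$, and $S=C_i^t\cup\{u\}$. ∎

*Proof of Theorem 1.* Fix $t$. We list $n-t$ affinely independent points of $F_t$ at which $f_t=1$.

**Step 1: Points of $F_r$.** Let $R=U\cup(W_1\setminus C_k)$. Since $|V_r|=k+r-1$, we have $|R|=n-r$. For $v\in R$, define a stable set of $G$ containing $v$ by
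$$
S_v=\begin{cases}
C_k\cup\{v\} & \text{if } v\in K\cap U,\\
C_i & \text{if } v\in K\cap C_i,\\
C_i\cup\{u,v\} & \text{if } v\notin K.
\end{cases}
$$
In the first case, stability follows from (III). In the last case, the maximality of $K$ provides a vertex $u\in K$ nonadjacent to $v$ in $G_r$, and Lemma 3 provides the color $i$.

Each $S_v$ contains a color class and meets $K$. So $S_v\in F_r$ and $f_t(S_v)=f_r(S_v)=1$, by Lemma 1 and (2). That class already meets all of $W_1,\dots,W_r$, so Lemma 1 also shows that $S_v$ contains no other vertex of $V_r$.

Order $R$ by taking first $K\cap U$, then $W_1\setminus C_k$, and then $U\setminus K$. If $w$ precedes $v$, then $v\notin S_w$:

- if $v\in K\cap U$, then $S_w=C_k\cup\{w\}$;
- if $v\in W_1\setminus C_k$, then $S_w\cap V_r$ is either $C_k$ or the class of another vertex of $W_1$;
- if $v\in U\setminus K$, use $S_w\subseteq V_r\cup K\cup\{w\}$.

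Hence the $n-r$ points $S_v$ are linearly independent.

**Step 2: One point for each lifting.** For $1\le\ell\le r$, the family $\mathcal S_{\ell-1}\setminus\mathcal S_\ell$ is nonempty. For $\ell=1$ it contains the empty set. For $\ell>1$ it contains $C_i^{\ell-1}$, where $i$ is the color of the vertex in $W_\ell\setminus V_{\ell-1}$. So we may choose a set $Y_\ell$ attaining the maximum in (1).

Append $Y_r,\dots,Y_{t+1}$ to the list, in this order. These points lie in $F_t$ and satisfy $f_t=1$ by Lemma 2. The equation $x_{W_\ell}=1$ holds at every point listed before $Y_\ell$ and fails at $Y_\ell$. Thus all $n-t$ points are affinely independent.

**Step 3: Conclusion.** By (II), each of the $t$ equations defining $F_t$ involves a variable absent from the earlier ones, so $\dim F_t\le n-t$. The inequality $f_t(x)\le1$ is valid by Lemma 2. It is strict at the point $C_k\in F_r$, since $f_t(C_k)=|C_k\cap K|=0$. It therefore defines a proper face of $F_t$ of dimension at least $n-t-1$, which must be a facet. ∎

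### 4.2. On the Strength of Theorem 1

Theorem 1 of [1] reaches the same conclusion for $1\le t\le r$. It assumes the following for every such $t$.

1. The clique $W_t$ has $k$ vertices, and $G_{t-1}[V_t]$ is $k$-partite with classes $V_t^1,\dots,V_t^k$. The clique $K$ is maximal in $G_r$ and avoids $V_r^k$.
2. The hypergraph $T_t=(V_t,\{W_1,\dots,W_t\})$ is a *strong hypertree*. That is, it can be reduced to a single hyperedge covering all remaining vertices by steps that delete one vertex and one hyperedge containing it. The deleted hyperedge must share exactly $k-1$ vertices with another one.
3. Whenever $i<k$ and $w\in U$ has a $G_r$-neighbor in $V_r^i$, either the vertex $v\in W_t\cap V_t^i$ is adjacent to $w$ in $G$, or some $W_{t'}$ adjacent to $W_t$ in $T_r$ has these properties: $v\notin W_{t'}$, the set $W_t$ is a clique of $G_{t'-1}$, and the vertex of $W_{t'}\cap V_r^i$ is adjacent to $w$ in $G_{t'-1}$.
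4. No edge of $G_r$ joins $V_t^k$ to $U$.

These conditions imply ours with $C_i=V_r^i$. The $k$ classes are stable in $G_{r-1}$, and each of $W_1,\dots,W_r$ is a $k$-clique of that graph, which gives (I). Counting the deletions in condition 2 gives $|V_t|=k+t-1$ for every $t$, and hence (II). Conditions 1 and 4 with $t=r$ give (III). This proves the theorem of [1] in full, without using condition 3.

Condition 3 does not follow from the other three. Let $G$ be the cycle $1,2,\dots,7$, with $r=4$ and $W_t=\{t,t+1\}$ for $1\le t\le4$. The four projections add the edge sets $\{37\}$, $\{14\}$, $\{25,57\}$, and $\{16,36\}$. Conditions 1, 2, and 4 hold with
$$
C_1=\{1,3,5\},\qquad C_2=\{2,4\},\qquad K=\{1,6,7\}.
$$
Condition 3 fails for $t=i=1$ and $w=6$. Indeed, $16$ is not an edge of $G$, the only hyperedge adjacent to $W_1$ is $W_2$, and $36$ is not an edge of $G_1$.

Theorem 1 still applies. The lifting factors are $(\lambda_4,\lambda_3,\lambda_2,\lambda_1)=(1,0,1,0)$, so $f_0(x)\le1$ is the odd hole inequality $x_V\le3$. Step 1 of the proof lists $\{2,4,6\}$, $\{2,4,7\}$, and $\{1,3,5\}$. Step 2 appends $\{1,3,6\}$, $\{2,5,7\}$, $\{1,4,6\}$, and $\{3,5,7\}$. These are the seven maximum stable sets of the cycle.

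## 5. Conclusions

Under (I) and (II), Lemmas 1 and 3 show that two distinct vertices are adjacent in $G_t$ exactly when no stable set in $F_t$ contains both. The projections thus detect every pairwise conflict on the face, which is why no hypothesis on the added edges is needed. The facet theorem of [1] then follows from a triangular list of stable sets.
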